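\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=20mm]{geometry}
\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}[Theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Leb}{\mathrm{Leb}}
\allowdisplaybreaks

\begin{document}

\title{Repulsion, jumps, and asymptotic distribution of $K$-means centers\\ for sparsely observed longitudinal data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional $k$-means method of Yamamoto and Terada (2024) clusters subjects measured at a few irregular times. Its consistency theory, however, needs the number of measurements per subject to diverge, and its asymptotic distribution and uniform confidence bands were left open. We study these questions for a bounded number of measurements, assuming smooth curves, uniform random times, Gaussian errors, and centers with a bounded range. If a positive fraction of subjects is measured once and the range is wide enough, the centers that minimize the expected loss stay a fixed distance apart, so they can change order only by jumping. In a two-cluster model with weak signal, jumps also occur for every fixed number $N\ge2$ of measurements, and uniform bands of shrinking width are impossible. Under uniqueness and nondegeneracy conditions, which we verify in that model, we derive the limit distribution for $n$ subjects and a histogram basis of size $m\asymp n^\beta$, $1/3<\beta<1/2$. The limit is Gaussian away from the jumps and a two-point law near them. A single jump slows the $L_2$ rate from $(m/n)^{1/2}$ to $(m/n)^{1/4}$. Under the same conditions, we construct simultaneous confidence regions with asymptotically exact coverage by letting each band split near a jump.
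\end{abstract}

\section{Introduction}

Many longitudinal studies record each subject only a few times, at times that differ between subjects. Individual curves then cannot be smoothed, and a clustering method has to pool measurements across subjects. James and Sugar (2003) do this with a Gaussian mixture model, and Peng and M\"uller (2008) with estimated distances. Yamamoto and Terada (2024) introduced a simpler method, functional $k$-means (FKM), which fits $K$ center curves by comparing each subject with them at that subject's own times.

Yamamoto and Terada prove consistency when $(n^{-1}\sum_iN_i^{-1/2})^2m^2\log n\to0$, where $N_i$ is the number of measurements of subject $i$ and $m$ is the number of basis functions. This condition excludes bounded $N_i$, the situation that motivates the method. They also leave open the asymptotic distribution of the centers and the construction of uniform confidence bands, for which they suggest the bootstrap.

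In finite dimensions, the corresponding theory goes back to Pollard (1981, 1982). Hard assignment is known to give biased centers (Bryant and Williamson, 1978), so the natural target is the minimizer of the expected loss. Bonhomme and Manresa (2015) take this view for short panels. For vectors with missing entries, Terada and Guan (2024) show that this target can differ from the complete-data centers. Guan (2026) proves asymptotic normality in fixed dimension, assuming that the centers differ in every coordinate. Thorpe et al.\ (2015) and Thorpe and Johansen (2016) analyze $k$-means for curves with one measurement per unit and a fixed roughness penalty. Cattaneo et al.\ (2024) develop uniform inference for nonconvex series M-estimators with a smooth target and one evaluation point per observation. These results do not cover FKM with a growing basis: its loss couples several times, and its target need not be continuous.

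We obtain three groups of results, all in the Gaussian error model of Section 2. First, the centers repel each other. When some subjects are measured once and the allowed range is wide enough, FKM cannot consistently estimate any continuous curves that meet, with Fourier, spline, or histogram bases (Theorem \ref{T1}). Second, under conditions of Pollard's type and for an undersmoothed histogram basis, we find the asymptotic distribution of FKM, with or without jumps (Theorem \ref{T2}). This gives simultaneous confidence regions with exact asymptotic level (Theorem \ref{T3}). Third, we verify the conditions in a two-cluster model, both for weak signal with any fixed $N\ge2$ and for arbitrary signal under certain designs. In the former case, no procedure gives uniform bands of shrinking width (Theorem \ref{T4}).

Section 2 describes the model and the confidence regions. Section 3 states the general results, Section 4 treats the example, and Section 5 discusses limitations. All proofs are in the Appendix.

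\section{Proposed method}

We observe $n$ independent copies of $Z=(N,(T_j,Y_j)_{j\le N})$, where
\[
Y_j=X(T_j)+\epsilon_j .
\]
Throughout, $N$, $X$, the $T_j$, and the $\epsilon_j$ are independent. The number $N\ge1$ is bounded, $T_j$ is uniform on $[0,1]$, and $\epsilon_j$ is normal with mean zero and variance $\sigma^2>0$. The curve $X$ is twice continuously differentiable with $|X|,|X'|,|X''|\le M$. The law $P$ of $Z$ does not depend on $n$, and $P_n$ is the empirical law.

Fix $K\ge2$ and $B>0$. Let $A=[-B,B]^K$, and let $\F$ be the set of measurable maps $f=(f_1,\dots,f_K)$ from $[0,1]$ to $A$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm. Define
\[
\ell_f(Z)=\frac1N\min_k\sum_{j=1}^N\{Y_j-f_k(T_j)\}^2,\qquad \Psi_n(f)=P_n\ell_f,\qquad\Psi(f)=P\ell_f .
\]
Let $G_n$ be the span of $m=m_n$ basis functions. The FKM estimator $\hat f$ is a global minimizer of $\Psi_n$ over $\F_n=\F\cap G_n^K$. As in the theory of Yamamoto and Terada (2024), there is no roughness penalty. \emph{Optimal centers} are minimizers of $\Psi$ over $\F$.

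Our analysis changes the centers at one time while holding them fixed at the others. For $a\in A$, put
\[
L_j(a;f)=\min_k\Big[(Y_j-a_k)^2+\sum_{l\ne j}\{Y_l-f_k(T_l)\}^2\Big].
\]
We call the bracket the \emph{cost} of $k$, and the smallest minimizing $k$ the \emph{label}. For this $k$, let $s_j(a;f)=2(a_k-Y_j)e_k$, where $e_k$ is the $k$th unit vector. Set $\Lambda_j=(L_j,s_j,s_js_j^\top/N)$ and
\[
(H_f,S_f,\Omega_f)(t,a)=\E[\Lambda_1(a;f)\mid T_1=t].
\]
We call $H_f$ the \emph{local loss}. The symbol $\nabla$ denotes differentiation in $a$. When $a$ has distinct coordinates, $S_f=\nabla H_f$.

For inference we use the \emph{histogram basis}, the indicators of $m$ equal cells $I$ with midpoints $t_I$. When $m$ is a power of two, it spans the same space as the first $m$ Haar or Walsh functions. Put $r=\sqrt{m/n}$ and
\[
(\hat H_I,\hat S_I,\hat\Omega_I)(a;f)=mP_n\Big[\frac1N\sum_{j}1\{T_j\in I\}\Lambda_j(a;f)\Big].
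\]
Algorithm 1 gives a confidence set $C_k(t)$ for each center and time. There $\Phi$ is the standard normal distribution function. Labels are recomputed in the finite differences of Step 2.

\begin{algorithm}[ht]
\caption{Simultaneous confidence region of level $1-\alpha$}
\begin{algorithmic}[1]
\STATE Compute $\hat f$ with the histogram basis, and let $\hat a_I$ be its value on $I$.
\STATE Let $\hat D_I$ have $k$th column $r^{-1/2}\{\hat S_I(\hat a_I+r^{1/2}e_k;\hat f)-\hat S_I(\hat a_I;\hat f)\}$. Put $\hat\Sigma_I=\hat D_I^{-1}\hat\Omega_I(\hat a_I;\hat f)\hat D_I^{-\top}$.
\STATE Flag every time within $r\log n$ of a jump of $\hat f$ larger than $1/\log n$.
\STATE For unflagged $t\in I$, let $C_k(t)$ be the interval $\hat f_k(t)\pm z_nr\hat\Sigma_{I,kk}^{1/2}$, where $2Km\{1-\Phi(z_n)\}=-\log(1-\alpha)$.
\STATE For flagged $t$, let $C_k(t)$ be the union of the intervals $\hat f_k(s)\pm r\log^2n$ over $|s-t|\le3r\log n$.
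\end{algorithmic}
\end{algorithm}

\section{Theoretical results}

The first theorem needs no uniqueness assumption. Parts (a) and (b) do not even assume that optimal centers exist.

\begin{Theo}\label{T1}
\textup{(a)} Suppose that $m_n=O(n^\beta)$ for some $\beta<1$ and that each $f\in\F$ is an $L_1$ limit of elements of $\F_n$. Then $\Psi(\hat f)\to\inf_\F\Psi$ a.s.

\textup{(b)} Suppose that $P(N=1)>0$. For every sufficiently large $B$, there are $\gamma,C>0$ such that
\[
\Leb\Big\{t:\min_{k\ne l}|f_k(t)-f_l(t)|<\gamma\Big\}\le C\Big\{\Psi(f)-\inf_\F\Psi\Big\}\qquad\text{for all }f\in\F .
\]

\textup{(c)} Suppose that $K=2$ and $P(N=2)>0$. Any optimal centers with values in the interior of $A$ satisfy $\int_0^1|f_1-f_2|^{-1}dt<\infty$. In particular, they cannot meet if they are Lipschitz.
\end{Theo}

The approximation condition in (a) holds for Fourier, uniform B-spline, and histogram bases with $m_n\to\infty$. Under (a) and (b), the estimated centers are $\gamma$ apart outside a set of vanishing measure. Hence they cannot converge to continuous curves that meet, however small $\sigma$ is. The reason is that each measurement helps to choose its own label and so pushes the centers apart. The bone density data analyzed by Yamamoto and Terada (2024) include subjects with one measurement, and their simulation design includes subjects with two.

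For the limit distribution, we assume the following, where $\pi$ ranges over permutations of the labels.

\begin{itemize}
\item[(C1)] There are $f^*\in\F$ and $c>0$ such that $\Psi(f)-\Psi(f^*)\ge c\min_\pi\|f-\pi f^*\|_1^2$ for all $f\in\F$.
\item[(C2)] Let $H=H_{f^*}$. For each $t$, every minimizer of $H(t,\cdot)$ over $A$ is an interior point with distinct coordinates and positive definite Hessian. The minimizer is unique except at $\tau_1,\dots,\tau_R\in(0,1)$, where $R\ge0$. At $\tau_q$ there are exactly two minimizers $a_q^-,a_q^+$, and
\[
\kappa_q=\partial_tH(\tau_q,a_q^-)-\partial_tH(\tau_q,a_q^+)>0 .
\]
\end{itemize}

These conditions play the role of Pollard's (1982) assumptions of a unique optimum and a positive definite Hessian. By Lemma \ref{Lloc}, we may take $f^*(t)$ to minimize $H(t,\cdot)$ for every $t$. Then $f^*$ jumps from $a_q^-$ to $a_q^+$ at $\tau_q$. We label $\hat f$ to be closest to $f^*$ in $L_1$, and define
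\begin{gather*}
D(t)=\nabla^2H(t,f^*(t)),\qquad \Sigma(t)=D(t)^{-1}\Omega_{f^*}(t,f^*(t))D(t)^{-1},\\
v_q^2=\E\big[N^{-1}\{L_1(a_q^-;f^*)-L_1(a_q^+;f^*)\}^2\mid T_1=\tau_q\big].
\end{gather*}

\begin{Theo}\label{T2}
Assume \textup{(C1)} and \textup{(C2)}, and use the histogram basis with $m\asymp n^\beta$, $1/3<\beta<1/2$.

\textup{(a)} For some $\delta>0$, uniformly over cells $I$ and times $t\in I$ at distance at least $r(\log n)^{2/3}$ from all $\tau_q$,
\[
\hat f(t)-f^*(t)=-D(t_I)^{-1}\hat S_I(f^*(t_I);f^*)+O_P(rn^{-\delta}).
\]
For fixed $t\notin\{\tau_1,\dots,\tau_R\}$, $r^{-1}\{\hat f(t)-f^*(t)\}$ converges in distribution to $\mathcal N(0,\Sigma(t))$.

\textup{(b)} Each $v_q$ is positive. For $x\in\mathbb R$, $\hat f(\tau_q+xr)$ converges in distribution to a vector that equals $a_q^+$ with probability $\Phi(\kappa_qx/v_q)$ and $a_q^-$ otherwise.

\textup{(c)} If $R=0$, then $\|\hat f-f^*\|_2=O_P(r)$. If $R\ge1$, then
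\[
\sqrt{\frac nm}\,\|\hat f-f^*\|_2^2\longrightarrow\sqrt{\frac2\pi}\sum_{q=1}^R\frac{v_q}{\kappa_q}|a_q^+-a_q^-|^2\qquad\text{in probability.}
\]
\end{Theo}

Near a jump, the estimator chooses the wrong branch on a set of measure of order $r$. These errors change labels and could therefore shift the estimator at every other time by order $r$, which is the size of its standard error. The main step of the proof shows that this effect cancels.

If the labels were held fixed, the Hessian $D(t)$ would be replaced by the diagonal matrix $D_0(t)$ with entries $2P(\text{label under }f^*\text{ is }k\mid T_1=t)$. The next theorem shows that the distinction matters.

\begin{Theo}\label{T3}
Under the assumptions of Theorem \ref{T2}, the following hold for $0<\alpha<1$.

\textup{(a)} The probability that $f_k^*(t)\in C_k(t)$ for all $k$ and all $t\in[0,1]$ tends to $1-\alpha$.

\textup{(b)} Uniformly over unflagged times, $C_k(t)$ has length $O_P(r\sqrt{\log n})$. The flagged times have measure $O_P(r\log n)$, and there $C_k(t)$ lies in two intervals of length $O_P(r\log^2n)$. If $R=0$, no time is flagged with probability tending to one.

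\textup{(c)} If $\hat D_I$ is replaced by an estimator of $D_0(t_I)$ that is uniformly consistent away from the jumps, the coverage probability tends to zero.
\end{Theo}

\section{Two-cluster example}

Let $K=2$ and $\sigma=1$, and let $X$ equal $\mu$ or $-\mu$ with equal probability. Assume that the zeros of $\mu\in C^2[0,1]$ are simple and lie in $(0,1)$, and that $B>\max(1,\|\mu\|_\infty)$. For an integer $\nu\ge2$, consider two cases.
\begin{itemize}
\item[(i)] $N=\nu$ a.s.\ and $\|\mu\|_\infty\le\eta$, where $\eta=\eta(\nu,B)>0$ is sufficiently small.
\item[(ii)] $P(N=1)=p$ and $P(N=\nu)=1-p$. Here $p>0$ is sufficiently small given $(\mu,B)$, and $\nu$ is sufficiently large given $(p,\mu,B)$. The size of $\mu$ is unrestricted.
\end{itemize}

\begin{Theo}\label{T4}
\textup{(a)} In both cases \textup{(C1)} and \textup{(C2)} hold, and $f_1^*=-f_2^*=d_*\operatorname{sign}\mu$ a.e., where $d_*$ is continuous and strictly positive. The jump times are exactly the zeros of $\mu$.

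\textup{(b)} In case \textup{(i)}, take $\mu(t)=\eta(t-\theta)$ with unknown $\theta\in(0,1)$. Consider any sequence of bands $[l_n,u_n]$ computed from the data, possibly with randomization. For all but countably many $\theta$ and for every $n$, the probability is zero that the band contains one of the optimal centers and has width less than $\sqrt{2/(\pi\nu)}$ at all times.
\end{Theo}

Thus discarding the subjects with one or two measurements does not always remove the jumps. By (b), no bootstrap can give uniform bands of shrinking width, even in a one-parameter family of straight lines. This is why Algorithm 1 lets the band split.

\section{Conclusion}

With a bounded number of noisy measurements, FKM can have a discontinuous target even when all curves are smooth. Under (C1) and (C2), we have found its limit distribution for the histogram basis and obtained valid simultaneous confidence regions.

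These regions cover the minimizer of the expected FKM loss, which in general is neither the complete-data $k$-means solution nor the set of mixture means. We have verified (C1) and (C2) only in the model of Section 4. The results concern the global minimizer, and we have not studied finite-sample coverage. The limit distribution for Fourier or spline bases remains open.

\appendix
\section{Appendix}

Positive constants $c,C$ may change from line to line. For a function $V(t,a)$, write $V[f]=\int_0^1V(t,f(t))dt$. Let $A_\gamma$ be the set of $a\in A$ whose coordinates are at least $\gamma$ apart.

\subsection{Lemmas}

The first lemma is a needle variation argument, familiar from the calculus of variations.

\begin{Lemm}\label{Lloc}
If $f,g\in\F$ differ on a set of measure $x$, then $\Psi(g)-\Psi(f)=H_f[g]-H_f[f]+O(x^2)$. Consequently, for each $\rho>0$, the set $S=\{t:H_f(t,f(t))\ge\min_aH_f(t,a)+\rho\}$ satisfies $\Leb(S)\le C_\rho\{\Psi(f)-\inf_\F\Psi\}$.
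\end{Lemm}

\begin{proof}
The identity $\ell_g-\ell_f=N^{-1}\sum_j\{L_j(g(T_j);f)-L_j(f(T_j);f)\}$ holds unless two times fall in the set where $f\ne g$. This gives the first claim. For the second, replace $f(t)$ by a measurable minimizer of $H_f(t,\cdot)$ on a subset of $S$ of measure $x=c_\rho\Leb(S)$. For small $c_\rho$, the loss decreases by at least $\rho x/2$.
\end{proof}

For a $\nu\times K$ matrix $b$ with columns $b_k$, let $w_\nu(b)=\E\min_k|(\epsilon_1,\dots,\epsilon_\nu)^\top-b_k|^2$. Given $N$, $X$, and the times, the mean of $N\ell_f$ is $w_N$ at the matrix with rows $f(T_j)-X(T_j)\mathbf 1$.

\begin{Lemm}\label{Lsm}
On the open set where the columns are distinct, $w_\nu$ has a locally Lipschitz Hessian.
\end{Lemm}

\begin{proof}
Let $\varphi$ be the error density, $\mathcal V_k$ the Voronoi cells, and $F_{kl}$ their faces. We use the Hessian formula of Pollard (1982, Lemma C), valid at distinct centers when the face integrals are continuous:
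\begin{equation}\label{hess}
\nabla^2w_\nu=2\operatorname{diag}\Big(I_\nu\int_{\mathcal V_k}\varphi\Big)_{k\le K}-\sum_{k<l}\frac2{|b_k-b_l|}\int_{F_{kl}}g_{kl}g_{kl}^\top\varphi .
\end{equation}
Here $g_{kl}(y)$ has $k$th block $y-b_k$, $l$th block $b_l-y$, and zeros elsewhere.

Parametrize the bisector of $b_k,b_l$ isometrically by $z\in\mathbb R^{\nu-1}$, smoothly in $b$ near a given matrix. The face is cut out by finitely many inequalities $\alpha^\top z\le\alpha_0$ with smooth coefficients. We have $(\alpha,\alpha_0)\ne0$, since otherwise a third center would be the reflection of $b_k$ in this bisector and would equal $b_l$. Changing the coefficients by $x$ affects only the set $\{|\alpha^\top z-\alpha_0|\le x(1+|z|)\}$. Under a Gaussian weight times a polynomial, this set has measure $O(x)$, locally uniformly in $(\alpha,\alpha_0)\ne0$. So the face integrals are locally Lipschitz. The same argument applies to the cell probabilities.
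\end{proof}

\begin{Lemm}\label{Lexp}
Suppose that $f^*$ takes values in $A_{4\gamma}$. For $f\in\F$, put $h=f-f^*$ and $U_f=H_f-H$, where $H=H_{f^*}$.

\textup{(a)} $\Psi(f)-\Psi(f^*)=H[f]-H[f^*]+\frac12(U_f[f]-U_f[f^*])+O(\|h\|_1^3)$, and $U_f[f]-U_f[f^*]=O(\|h\|_1^2)$.

\textup{(b)} $|U_f|\le C\|h\|_1$ everywhere. On $[0,1]\times A_\gamma$, both $U_f$ and $\nabla U_f$ have supremum and Lipschitz constant at most $C\|h\|_1$.

\textup{(c)} At each point of $[0,1]\times A_\gamma$, $U_f$ and each coordinate of $\nabla U_f$ have the form $V[f]-V[f^*]+O(\|h\|_1^2)$. The functions $V$ do not depend on $f$, and $V,\nabla V$ are uniformly bounded and Lipschitz on $[0,1]\times A$.
\end{Lemm}

\begin{proof}
Let $p(\theta)$ be the expected loss when each measurement independently uses $f$ with probability $\theta$ and $f^*$ otherwise. This is a polynomial with $p'(0)=H[f]-H[f^*]$ and $p'(1)=H_f[f]-H_f[f^*]$. Its $i$th derivative is an expected sum of mixed differences of $w_N$ in $i$ distinct rows.

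For $i\le3$, such a difference is at most $C\prod_j|h(T_j)|$, the product being over those rows. Indeed, if one factor is at most $\gamma$, that row keeps the columns apart and Lemma \ref{Lsm} applies. Otherwise boundedness suffices. Hence $|p^{(i)}|\le C\|h\|_1^i$, and the trapezoidal rule gives (a).

For (b) and (c), fix the first row at $a-X(t)\mathbf 1$. The function $w_N$ is always locally Lipschitz. If $a\in A_\gamma$, its first and second derivatives are uniformly Lipschitz whatever the other rows are. This gives (b). For (c), interpolate the other rows as above, for $w_N$ or its derivative in $a_k$. Then $p(1)-p(0)=p'(0)+O(\|h\|_1^2)$, and $p'(0)$ has the stated form.
\end{proof}

\begin{Lemm}\label{Lemp}
Let $\mathcal G$ be a union of at most $n^p$ families $\{g_\theta\}$, each indexed by a subset of $\mathbb R^p$, with $|g_\theta|\le b$. Suppose that for fixed $z,y$, the statement $g_\theta(z)>y$ is a Boolean combination of a bounded number of polynomial inequalities of bounded degree in $\theta$. For any $J>0$ and any sampling law, with probability at least $1-n^{-J}$,
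\[
|(P_n-P)g|\le C_J\log^2n\,\big\{(pPg^2/n)^{1/2}+bp/n\big\}\qquad\text{for all }g\in\mathcal G .
\]
\end{Lemm}

\begin{proof}
By Warren's bound, as used by Goldberg and Jerrum (1995), the subgraphs of each family pick out at most $(Cs/p)^p$ subsets of $s\ge p$ points. So $\mathcal G$ has VC-subgraph dimension $d=O(p\log n)$. For $b^2/n\le v\le b^2$, the expected supremum over $\{Pg^2\le v\}$ is at most $C\{(dv\log n/n)^{1/2}+bd\log n/n\}$ (Gin\'e and Guillou, 2001, Proposition 2.1). Apply Talagrand's (1996) inequality and take a union over dyadic $v$.
\end{proof}

When using Lemma \ref{Lemp}, we multiply all functions by $1\{\max_j|Y_j|\le\log n\}$. This changes expectations by less than any power of $1/n$, and changes sample averages only on events with summable probabilities.

\subsection{Proof of Theorem \ref{T1}}

(a) Lemma \ref{Lemp} with $p=Km_n$ and the Borel--Cantelli lemma give $\sup_{\F_n}|\Psi_n-\Psi|\to0$ a.s. Since $\Psi$ is Lipschitz in $L_1$, we also have $\inf_{\F_n}\Psi\to\inf_\F\Psi$.

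(b) By Lemma \ref{Lloc}, it suffices to decrease $H_f(t,a)$ by a fixed amount whenever $a\notin A_\gamma$. Write $Y=X(t)+\epsilon_1$.

Suppose first that $|a_k|>B-1$ for some $k$. There is $y\in[-1,1]$ at distance at least $1/K$ from the other coordinates. Move $a_k$ to $y$. For any subject, $L_1$ increases by at most $(Y-y)^21\{|Y|\ge B/2-1\}$, whose mean tends to zero as $B\to\infty$. If $N=1$ and $|Y-y|\le1/(4K)$, it decreases by at least $1/(2K^2)$. The probability of this event has a positive lower bound independent of $B$. So there is a fixed net decrease for large $B$.

Now suppose that all $|a_k|\le B-1$, and sort the coordinates increasingly. For small $\rho>0$, put $\gamma_0=1$, $\lambda_k=\rho\gamma_{k-1}^2$, $\gamma_k=\lambda_k^2$, and $\gamma=\gamma_{K-1}$. Let $k$ be the first index with $a_{k+1}-a_k<\gamma_k$. Then no coordinate lies in $(a_k-\gamma_{k-1},a_k)$. Consider the two moves $a_k\mapsto a_k\pm\lambda_k$.

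If $N\ge2$, keeping the label shows that $L_1$ increases by at most $\lambda_k^2$ on average over the two moves. If $N=1$, either move increases $L_1$ by at most $C(1+|Y|)\gamma_k$, because $a_{k+1}$ can replace $a_k$. If moreover $a_k-Y\in[\gamma_{k-1}/4,\gamma_{k-1}/2]$, the left move decreases $L_1$ by at least $\lambda_k\gamma_{k-1}/4$. The average change of $H_f$ is therefore at most
\[
C\lambda_k^2-c\lambda_k\gamma_{k-1}^2=\rho\gamma_{k-1}^4(C\rho-c),
\]
which is negative for small $\rho$.

(c) Write the optimal centers as $f=(u+d,u-d)$. For the value $a=(u(t)+y,u(t)-y)$,
\[
H_f(t,a)=\text{const}+y^2-2\,\E\Big[\Big|y\{Y_1-u(t)\}+\sum_{j\ge2}d(T_j)\{Y_j-u(T_j)\}\Big|\;\Big|\;T_1=t\Big].
\]
By Lemma \ref{Lloc}, $y=d(t)$ is an interior minimizer for a.e.\ $t$. Let $\Gamma$ be the expression inside the absolute value at this $y$. The second difference with small step $\lambda$ is nonnegative, so
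\[
2\,\E\big[(\lambda|Y_1-u(t)|-|\Gamma|)_+\mid T_1=t\big]\le\lambda^2 .
\]
Given $N=2$ and $T_2=s$ with $|d(s)|\ge|d(t)|$, the event $\{1\le|Y_1-u(t)|\le2,\ |\Gamma|\le\lambda/2\}$ has probability at least $c\min\{1,\lambda/|d(s)|\}$. Hence
\[
\int_{\{s:|d(s)|\ge|d(t)|\}}\min\{1/\lambda,1/|d(s)|\}\,ds\le C .
\]
Let $\lambda\downarrow0$. Then let $|d(t)|$ decrease to the essential infimum of $|d|$, taking that value itself if it is attained on a set of positive measure. \qed

\subsection{Proof of Theorem \ref{T2}}

We write $O_*(b_n)$ for a quantity that is $O_P(n^\delta b_n)$ for every $\delta>0$, and $o_*(b_n)$ for one that is $O_P(n^{-\delta}b_n)$ for some $\delta>0$. These bounds are uniform over cells, times, and parameters. The range of $\beta$ gives $1/m=o_*(r)$ and $mr^2=o_*(1)$.

\paragraph{Preliminaries.}
By (C2), Lemma \ref{Lsm}, and the implicit function theorem, $f^*$ is Lipschitz between jumps. Near $\tau_q$, its two pieces extend to Lipschitz curves $b^-(t),b^+(t)$ of nondegenerate local minimizers of $H(t,\cdot)$, with
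\begin{equation}\label{cross}
H(t,b^-(t))-H(t,b^+(t))=\kappa_q(t-\tau_q)+O(|t-\tau_q|^2).
\end{equation}
The \emph{wells} at $t$ are $b^\pm(t)$ in small fixed neighborhoods of the jumps, and $f^*(t)$ elsewhere. Choose $\gamma$ so that all wells lie in $A_{4\gamma}$. For some $c_0>0$, the $c_0$-ball around each well lies in the interior of $A_\gamma$, and $H(t,\cdot)$ is uniformly strongly convex on it. By compactness,
\begin{equation}\label{well}
H(t,a)-H(t,f^*(t))\ge c\operatorname{dist}(a,\text{wells at }t)^2 .
\end{equation}

We now set the last two components of $\Lambda_j(a;f)$ to zero for $a\notin A_\gamma$. For $a\in A_\gamma$, the difference of two costs is affine in $\epsilon_1$ with slope at least $2\gamma$ in absolute value. So, given all other variables, two costs are within $x$ of each other with probability $O(x)$. It follows that, for $i=1,2$, and for $a=a'$ or $a,a'\in A_\gamma$,
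\begin{equation}\label{var}
\E\big[|\Lambda_1(a;f)-\Lambda_1(a';f')|^i\mid T_1\big]=O_*(|a-a'|+\|f-f'\|_1).
\end{equation}

Let $\Xi_I(a;f)=(\Xi_I^H,\Xi_I^S,\Xi_I^\Omega)$ be $(\hat H_I,\hat S_I,\hat\Omega_I)(a;f)$ with $P_n$ replaced by $P_n-P$. The errors are Gaussian and $X$ is Lipschitz, so the conditional means are Lipschitz in $t$. Thus
\begin{equation}\label{mean}
(\hat H_I,\hat S_I,\hat\Omega_I)(a;f)=(H_f,S_f,\Omega_f)(t_I,a)+\Xi_I(a;f)+O(1/m).
\end{equation}
Write $\Xi_I(a)=\Xi_I(a;f^*)$. Lemma \ref{Lemp} with bounded $p$ gives $\Xi_I(a)=O_*(r)$ and
\begin{equation}\label{osc}
\Xi_I^H(a)-\Xi_I^H(a')=O_*(r|a-a'|+r^2),\qquad \Xi_I^S(a)-\Xi_I^S(a')=O_*(r|a-a'|^{1/2}+r^2),
\end{equation}
the latter on $A_\gamma$. A subject \emph{visits} $I$ if one of its times lies in $I$. By binomial tail bounds, each cell has $O_*(n/m)$ visitors. Also, $O_*(n/m^2)$ subjects visit any two given cells, or one given cell twice.

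\paragraph{Step 1: the $L_1$ rate.}
For $f\in\F_n$ and $h=f-f^*$, write
\[
\ell_f-\ell_{f^*}=\frac1N\sum_j\{L_j(f(T_j);f^*)-L_j(f^*(T_j);f^*)\}+\rho_f .
\]
By telescoping, $\rho_f$ is a sum of mixed second differences in pairs $j\ne l$. Each is at most $C\log n\cdot\min\{|h(T_j)|,|h(T_l)|\}$. Since $\min(x,y)^2\le xy$, we get $P\rho_f^2=O_*(\|h\|_1^2)$. Lemma \ref{Lemp} then gives $(P_n-P)\rho_f=O_*(r\|h\|_1+r^2)$.

Let $f^\circ\in\F_n$ equal $f^*(t_I)$ on $I$. Then $\|f^\circ-f^*\|_1=O(1/m)$, and $\Psi(f^\circ)-\Psi(f^*)=O(m^{-2})$ by (\ref{cross}) and Lemma \ref{Lexp}(a). Moreover,
\[
(P_n-P)(\ell_{\hat f}-\ell_{f^\circ})=\frac1m\sum_I\{\Xi_I^H(\hat a_I)-\Xi_I^H(f^*(t_I))\}+(P_n-P)(\rho_{\hat f}-\rho_{f^\circ}).
\]
Now $\Psi_n(\hat f)\le\Psi_n(f^\circ)$, (C1), and (\ref{osc}) give $\|\hat f-f^*\|_1^2=O_*(r\|\hat f-f^*\|_1+r^2)$. Hence
\begin{equation}\label{rate}
\|\hat f-f^*\|_1=O_*(r).
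\end{equation}

\paragraph{Step 2: an expansion on most cells.}
Put $U=U_{\hat f}$ and $E_I=\sup_{a\in A}|\Xi_I(a;\hat f)-\Xi_I(a)|$. The bounds in Lemma \ref{Lexp}(b) for $U$ are $O_*(r)$.

With its own labels held fixed, $\hat f$ minimizes a quadratic loss. So $\hat S_I(\hat a_I;\hat f)=0$ whenever $\hat a_I$ is interior. Suppose that $E_I\le r$ and that $\hat a_I$ is within $c_0$ of a well $b$ at $t_I$. Then (\ref{mean}) gives $\nabla H(t_I,\hat a_I)=O_*(r)$, so $\hat a_I-b=O_*(r)$. Expanding with (\ref{osc}), we obtain
\begin{equation}\label{lin}
\hat a_I=b-\{\nabla^2H(t_I,b)\}^{-1}\{\Xi_I^S(b)+\nabla U(t_I,b)\}+O_*(E_I+1/m+r^{3/2}).
\end{equation}

Fix $\delta>0$ so small that $3\delta<1-2\beta$ and $\lambda:=rn^{-\delta}\ge1/m+r^{3/2}$ for large $n$. Let $x$ be the fraction of cells with $E_I>\lambda$. Apply Lemma \ref{Lemp}, with $p=O(m)$, to
\[
g=\frac1N\sum_j\big\langle u(T_j),\Lambda_j(a(T_j);f)-\Lambda_j(a(T_j);f^*)\big\rangle ,
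\]
where $a,f\in\F_n$ and $u$ is a step function with $|u|\le1$. Take $f=\hat f$, and let $u$ vanish on cells with $E_I\le\lambda$. On the other cells, choose $a$ and $u$ so that $(P_n-P)g\ge x\lambda$. By (\ref{var}) and (\ref{rate}), $Pg^2=O_*(xr)$. Thus $x\lambda=O_*(r\sqrt{xr}+r^2)$, which gives $x=O_*(rn^{2\delta})$.

By (\ref{rate}), only $O_*(mr)$ cells have $|\hat a_I-f^*(t_I)|>c_0$. Therefore, outside $O_*(mrn^{2\delta})$ cells,
\begin{equation}\label{most}
\hat a_I=f^*(t_I)+\zeta_I+\psi(t_I)+O_*(\lambda),
\end{equation}
where $\zeta_I=-D(t_I)^{-1}\Xi_I^S(f^*(t_I))$ and $\psi(t)=-D(t)^{-1}\nabla U(t,f^*(t))$. Between jumps, $\psi$ has Lipschitz constant $O_*(r)$.

\paragraph{Step 3: from most cells to all cells.}
We show that $E_I=o_*(r)$ for all $I$. We delete the visitors of one cell, in the spirit of the leave-one-out method of El Karoui et al.\ (2013).

Fix $I$. For $J\ne I$, obtain $\zeta_J^{(I)}$ from $\zeta_J$ by deleting the summands of visitors of $I$, keeping the normalization and centering. Then $\zeta_J^{(I)}-\zeta_J=O_*(r^2n/m^2)=O_*(1/m)$. Fix a partition of $[0,1]$ into $O(n^\delta)$ intervals of length at most $n^{-\delta}$, with the jumps among the endpoints. Put $p=\lceil mrn^{3\delta}\rceil$.

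Let $\F^{(I)}$ consist of those $f\in\F_n$ that, on all but at most $p$ cells $J$, equal $f^*(t_J)+\zeta_J^{(I)}+\psi_0(t_J)$ for some $\psi_0$ constant on each partition interval. The exceptional cells always include $I$. This class is a union of at most $m^p$ families with $O(p)$ parameters. By (\ref{most}), with probability tending to one, every $\F^{(I)}$ contains some $f^{(I)}$ with $\|f^{(I)}-\hat f\|_\infty=O_*(\lambda)$.

Condition on which subjects visit $I$ and on the data of all other subjects. Then $\F^{(I)}$ is fixed, and the visitors are i.i.d.\ with the conditional law of a visitor. Their number is $nq_I\{1+O_*(r)\}$, where $q_I\asymp1/m$ is the visiting probability. Apply Lemma \ref{Lemp} to this conditional sample. For the functions $g$ below, which are indexed by $A\times\F^{(I)}$, vanish on nonvisitors, and are $O_*(m)$, this gives
\begin{equation}\label{cond}
(P_n-P)g=O_*\big((pPg^2/n)^{1/2}+r^2p\big).
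\end{equation}
The random number of visitors contributes $O_*(r|Pg|)$, which is absorbed because $|Pg|^2\le q_IPg^2$. The failure probabilities permit a union over $I$. Since $pr=o_*(1)$, the right side of (\ref{cond}) is $o_*(r)$ whenever $Pg^2=O_*(mr)$.

First take $g=mN^{-1}\sum_j1\{T_j\in I\}\{\Lambda_j(a;f^{(I)})-\Lambda_j(a;f^*)\}$. By (\ref{var}) and (\ref{rate}), $Pg^2=O_*(mr)$. Hence $\Xi_I(a;f^{(I)})-\Xi_I(a)=o_*(r)$.

It remains to replace $f^{(I)}$ by $\hat f$. This changes the means, and each summand, by $O_*(\lambda)$, except for summands where $a\in A_\gamma$ and the label changes. Such a change requires two costs at $(a;f^{(I)})$ to be within $\lambda'=rn^{-\delta/2}$. Let $g$ be $m$ times the number of $j$ with $T_j\in I$ for which this occurs. Then $Pg=O(\lambda')$ and $Pg^2=O(m\lambda')$, so (\ref{cond}) gives $P_ng=o_*(r)$. We conclude that
\begin{equation}\label{all}
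\max_IE_I=o_*(r).
\end{equation}

\paragraph{Step 4: the choice of well.}
Changing $\hat f$ on one cell cannot decrease $\Psi_n$. Allowing for subjects who visit that cell twice, this gives
\begin{equation}\label{opt}
\hat H_I(\hat a_I;\hat f)\le\min_a\hat H_I(a;\hat f)+O_*(1/m).
\end{equation}
By (\ref{mean}) and (\ref{all}), $\hat a_I$ minimizes $H(t_I,\cdot)$ up to $O_*(r)$. By (\ref{well}), it is close to a well, so (\ref{lin}) holds on every cell with error $o_*(r)$.

Let $w=rn^{\delta'}$ for a sufficiently small $\delta'>0$. The \emph{window} of $\tau_q$ consists of the cells with $|t_I-\tau_q|\le w$. By (\ref{cross}), the chosen well is $f^*(t_I)$ outside the windows. In the window of $\tau_q$, put
\[
\xi_I=\Xi_I^H(a_q^-)-\Xi_I^H(a_q^+),\qquad y_q=U(\tau_q,a_q^-)-U(\tau_q,a_q^+).
\]
Compare the two wells in (\ref{opt}), using (\ref{cross}), (\ref{mean}), (\ref{osc}), and (\ref{all}). The choice between $b^+$ and $b^-$ is given by the sign of
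\begin{equation}\label{rule}
\kappa_q(t_I-\tau_q)+y_q+\xi_I+o_*(r).
\end{equation}

The conditional laws of $(N,Y_1,(T_j,Y_j)_{j\ge2})$ given $T_1=t$ are mutually absolutely continuous. So $v_q=0$ would imply $H(t,a_q^-)=H(t,a_q^+)$ for all $t$, contrary to $\kappa_q>0$.

For distinct cells in the window, $(\xi_I,\xi_J)/(v_qr)$ is a sum of i.i.d.\ centered vectors. Its covariance matrix is within $O(w)$ of the identity, and its Lyapunov ratio is $O(r)$. By the bivariate Berry--Esseen theorem, its quadrant probabilities are within $O(w)$ of those of two independent standard normals. Define
\[
F(y)=m^{-1}\#\{I\text{ in the window}:\kappa_q(t_I-\tau_q)+y+\xi_I>0\}.
\]
For $|y|\le\kappa_qw/2$, it follows that $\operatorname{Var}F(y)=O(w^3+w/m)$ and
\begin{equation}\label{count}
\E F(y)=\int_{-w}^w\Phi\Big(\frac{\kappa_qs+y}{v_qr}\Big)ds+O(w^2+1/m)=w+\frac y{\kappa_q}+O(w^2+1/m).
\end{equation}
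Apply Chebyshev's inequality with threshold $rn^{-\delta'}$ on a grid of the same mesh. The total failure probability is $O(rn^{7\delta'}+n^{5\delta'}/(mr))$, which tends to zero. By monotonicity, $F(y)=w+y/\kappa_q+o_*(r)$ uniformly. By (\ref{rule}), the part of the window where $\hat f$ chooses $b^+$ therefore has measure $w+y_q/\kappa_q+o_*(r)$.

\paragraph{Step 5: the interaction term is negligible.}
We compare $\hat f$ with the function obtained by removing the noise from (\ref{lin}) and (\ref{rule}). Let $\bar b(t)$ follow the wells of $f^*$, but switch at $\tau_q-y_q/\kappa_q$ instead of $\tau_q$. Put
\[
\bar f(t)=\bar b(t)-\{\nabla^2H(t,\bar b(t))\}^{-1}\nabla U(t,\bar b(t)).
\]
Then $\|\bar f-f^*\|_1=O_*(r)$. We claim that $V[\hat f]-V[\bar f]=o_*(r)$, uniformly over the functions $V$ in Lemma \ref{Lexp}(c).

In a window, both functions are within $O_*(w)$ of $a_q^+$ or $a_q^-$. By Step 4, they choose $b^+$ on sets whose measures differ by $o_*(r)$. So the windows contribute $o_*(r)$. The remaining cells contribute
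\[
m^{-1}\sum_I\nabla V(t_I,f^*(t_I))^\top\zeta_I+o_*(r).
\]
By Hoeffding's inequality, $m^{-1}\sum\zeta_I=O_*(n^{-1/2})$ over every run of consecutive cells. The function $\nabla V(t,f^*(t))$ has uniformly bounded variation, so summation by parts proves the claim. Lemma \ref{Lexp}(c) now gives
\begin{equation}\label{field}
|U_{\bar f}-U|+|\nabla U_{\bar f}-\nabla U|=o_*(r)\qquad\text{on }[0,1]\times A_\gamma .
\end{equation}

Next, let
\[
\mathcal E=\int_0^1\psi(t)^\top D(t)\psi(t)\,dt+\sum_qy_q^2/\kappa_q .
\]
Where $\bar b=f^*$, passing from $f^*$ to $\bar f$ changes $H$ by $\frac12\psi^\top D\psi+O_*(r^3)$ and $U$ by $-\psi^\top D\psi+O_*(r^3)$. On the remaining interval at $\tau_q$, of length $|y_q|/\kappa_q$, it changes $H$ by $\kappa_q|t-\tau_q|+O_*(r^2)$ and $U$ by $-|y_q|+O_*(r^2)$. Thus
\[
H[\bar f]-H[f^*]=\tfrac12\mathcal E+O_*(r^3),\qquad U[\bar f]-U[f^*]=-\mathcal E+O_*(r^3).
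\]
The terms in $\mathcal E$ cancel in Lemma \ref{Lexp}(a), leaving
\[
\Psi(\bar f)-\Psi(f^*)=\tfrac12\big\{(U_{\bar f}-U)[\bar f]-(U_{\bar f}-U)[f^*]\big\}+O_*(r^3)=o_*(r^2).
\]
The last bound uses the gradient in (\ref{field}) where $\bar b=f^*$, and the values elsewhere. The identity permutation attains the minimum in (C1) for $\bar f$, since the components of $f^*$ are distinct. Hence $\|\bar f-f^*\|_1=o_*(r)$. By Lemma \ref{Lexp}(b) and (\ref{field}), both $U$ and $\nabla U$ are $o_*(r)$ on $[0,1]\times A_\gamma$.

\paragraph{Step 6: the limits.}
We may now delete $\nabla U$ from (\ref{lin}) and $y_q$ from (\ref{rule}). By Bernstein's inequality, $\xi_I$ and $\Xi_I^S(b)$ are $O_P(r\sqrt{\log n})$, uniformly over cells and wells. So a wrong well is chosen only within $O_P(r\sqrt{\log n})$ of a jump. This gives the expansion in (a), since $\hat S_I(f^*(t_I);f^*)=\Xi_I^S(f^*(t_I))+O(1/m)$.

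The covariance matrix of $\zeta_I/r$ is $\Sigma(t_I)+O(1/m)$, and Lyapunov's theorem completes (a). Part (b) follows from (\ref{rule}) and the asymptotic normality of $\xi_I$.

If $R=0$, part (c) follows from (a) and $\E|\zeta_I|^2=O(r^2)$. Otherwise, apply the mean and variance calculation in (\ref{count}) to each half of a window. The set on which the wrong well is chosen has measure
\[
2\int_0^\infty\Phi\Big(-\frac{\kappa_qs}{v_qr}\Big)ds+o_P(r)=\sqrt{\frac2\pi}\,\frac{v_q}{\kappa_q}\,r+o_P(r).
\]
The squared error is $|a_q^+-a_q^-|^2+o_P(1)$ on this set and $O_*(r^2)$ outside all such sets. This proves (c). \qed

\subsection{Proof of Theorem \ref{T3}}

By (\ref{var}), (\ref{mean}), and (\ref{all}), $\hat S_I(a;\hat f)$ and $\hat\Omega_I(a;\hat f)$ are within $O_*(r)$ of $\nabla H(t_I,a)$ and $\Omega_{f^*}(t_I,a)$ on $A_\gamma$. Hence $\hat\Sigma_I=\Sigma(t_I)+O_*(r^{1/2})$ wherever the correct well is chosen. The matrix $\Omega_{f^*}$ is diagonal. Its diagonal is bounded away from zero on the wells, since every Voronoi cell has positive Gaussian measure. So the eigenvalues of $\Sigma(t)$ are bounded away from zero and infinity.

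By Step 6, with probability tending to one, $\hat f$ has a jump larger than $1/\log n$ within $r(\log n)^{2/3}$ of each $\tau_q$, and none elsewhere. Thus all times within $\frac12r\log n$ of a $\tau_q$ are flagged, and every flagged time is within $\frac32r\log n$ of one.

For flagged $t$, the range $|s-t|\le3r\log n$ includes cells that choose each of the two wells. On this range, $\hat f(s)$ is within $O_P(r\log n)$ of $a_q^+$ or $a_q^-$, and so is $f^*(t)$. Hence all flagged times are covered with probability tending to one, and (b) follows.

For the other times, consider the $Km$ variables $\zeta_{Ik}/\{r\Sigma_{kk}(t_I)^{1/2}\}$. They form a vector $n^{-1/2}\sum_iW_i$, with $W_i$ i.i.d.\ and centered. Each coordinate $W$ has variance near one. With $b=C\sqrt m$, it satisfies $\E|W|^3\le b$, $\E W^4\le b^2$, and $\E e^{|W|/b}\le2$. Under these conditions, Gaussian approximation over rectangles has error $O(\{b^2\log^7n/n\}^{1/6})=o(1)$ (Chernozhukov et al., 2017, Proposition 2.1).

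Covariances between different cells are $O(1/m)$. Changing Gaussian covariances by this amount changes the distribution function of the maximum by $O(m^{-1/3}\log^{2/3}m)$ (Chernozhukov et al., 2015, Theorem 2). We may therefore treat the cells as independent Gaussian vectors with unit variances.

Within a cell, correlations are bounded away from $\pm1$. So the probability that some coordinate exceeds $z_n$ in absolute value is $2K\{1-\Phi(z_n)\}\{1+o(1)\}$, uniformly over cells. The probability of no exceedance tends to $1-\alpha$. Removing the $o(m)$ cells near the jumps does not change this limit. Nor do the errors in Theorem \ref{T2}(a) and in $\hat\Sigma_I$, which move the threshold by $o_*(1)=o_P(1/z_n)$. This proves (a).

For (c), formula (\ref{hess}) shows that $D_0-D$ is positive semidefinite. It is nonzero, because some face has positive area, and the first coordinate of $y-b_k$ does not vanish identically on its bisector. Hence $\det D<\det D_0$. The matrix $\Sigma_0=D_0^{-1}\Omega_{f^*}D_0^{-1}$ is diagonal, so Hadamard's inequality gives
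\[
\prod_k\Sigma_{kk}\ge\det\Sigma>\det\Sigma_0=\prod_k\Sigma_{0,kk}.
\]
Thus $\Sigma_{kk}\ge(1+c)\Sigma_{0,kk}$ for some $k$ on an interval away from the jumps. Coverage then requires order $m$ of the standardized variables to be at most $(1-c')z_n$ in absolute value, for some $c'>0$. By the same Gaussian approximation, this has probability tending to zero. \qed

\subsection{Proof of Theorem \ref{T4}}

Use the coordinates $(u,d)$ given by $f=(u+d,u-d)$, so that $A=\{|u|+|d|\le B\}$. Let $A_+=A\cap\{d\ge0\}$. For vectors $x,u,d$ of equal length, define
\[
W(x,u,d)=|u|^2+|d|^2-2\,\E\big|\chi\,d^\top x-d^\top u+|d|\epsilon\big|,
\]
where $\chi$ is a random sign and $\epsilon$ is an independent standard normal. Then $\Psi(f)=\text{const}+\E[N^{-1}W(\mu,u,d)]$, with functions evaluated at $T_1,\dots,T_N$. For $g=(u,d)$, put $J(g)=\E[N^{-1}W(|\mu|,u,d)]$. We shall find a continuous $g^*=(u_*,d_*)$, with values in the interior of $A_+$, such that
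\begin{equation}\label{G}
J(g)-J(g^*)\ge c\|g-g^*\|_2^2\qquad\text{for all }A_+\text{-valued }g .
\end{equation}

\paragraph{Deduction of (a) from (\ref{G}).}
Since $W$ is even in $u$, we have $u_*=0$. Put $f^*=g^*\operatorname{sign}\mu$. Changing the sign of $(x_j,u_j,d_j)$ leaves $W$ unchanged. So (\ref{G}) gives quadratic growth of $\Psi$ around $f^*$ among functions with $d\mu\ge0$.

Changing only the sign of $(u_j,d_j)$ preserves $|u|$, $|d|$, and $d^\top u$. The function $y\mapsto\E|\chi y-d^\top u+|d|\epsilon|$ is even. For bounded vectors with $d\ne0$, its second derivative is at least $c$ on $|y|\le|d||x|$. Therefore,
\begin{equation}\label{flip}
\text{sign changes that increase }(d^\top x)^2\text{ by }s\text{ decrease }W\text{ by at least }cs .
\end{equation}

Given $f$, let $e=\Psi(f)-\Psi(f^*)$, and label $f$ so that $\int d\mu\ge0$. Obtain $\check f$ by changing the sign of $(u,d)$ on $S=\{d\mu<0\}$. From (\ref{G}), (\ref{flip}), and $P(N\ge2)>0$,
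\[
e\ge c\|\check f-f^*\|_2^2+c\int(d\mu)_+\int(d\mu)_- .
\]
It suffices to prove (C1) for small $e$. Then $\int|d\mu|\ge c$, so $\int_S|d\mu|\le Ce$. The set where $|d|<\min d_*/2$ has measure at most $Ce$. As the zeros of $\mu$ are simple, $\int_{S'}|\mu|\ge c\,\Leb(S')^2$ for every measurable $S'$. Hence $\Leb(S)\le C\sqrt e$ and $\|f-f^*\|_1\le C\sqrt e$. This is (C1).

Apply (\ref{G}) and Lemma \ref{Lloc} to changes on shrinking intervals. By continuity, whenever $\mu(t)\ge0$,
\[
H(t,a)-H(t,g^*(t))\ge c|a-g^*(t)|^2\qquad\text{for }a\in A_+ .
\]
By (\ref{flip}), also $H(t,-a)-H(t,a)\ge c\,d\,\mu(t)$ for $a=(u,d)\in A_+$. The mirror statements hold when $\mu(t)\le0$. So the minimizer is unique and nondegenerate if $\mu(t)\ne0$. At a zero $\tau$, the minimizers are $\pm g^*(\tau)$, and both are nondegenerate. The difference $H(t,-g^*(\tau))-H(t,g^*(\tau))$ vanishes at $\tau$ and is at least $c\mu(t)$ where $\mu>0$. Its derivative at $\tau$ is thus nonzero, which proves (C2).

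\paragraph{Proof of (\ref{G}) in case (i).}
Let $J_0$ be $J$ with $\mu=0$, and put $\omega(y)=\E|\epsilon-y|$. For $y\ge0$ and $F=P(|\epsilon|\le y)$, we have $\omega'=F\le\sqrt{2/\pi}\,y$. By log-concavity of the normal tail, $\omega=y+\E(|\epsilon|-y)_+\le y+\sqrt{2/\pi}(1-F)$. Hence
\[
\omega\omega'\le y\{1-(1-2/\pi)(1-F)\},
\]
and $\omega(y)^2\le2/\pi+(1-c)y^2$ on bounded sets. With $y=|d^\top u|/|d|\le|u|$, we obtain on bounded sets
\[
W(0,u,d)=\{|d|-\omega(y)\}^2+|u|^2-\omega(y)^2\ge-2/\pi+c\{|u|^2+(|d|^2-2/\pi)^2\}.
\]
Let $g^0=(0,d_0)$ with $d_0^2=2/(\pi\nu)$. Independence of the times gives, for $g$ with any fixed bounded range,
\begin{equation}\label{G0}
J_0(g)-J_0(g^0)\ge c\int\{u^2+(d^2-d_0^2)^2\}.
\end{equation}

The first-order condition for $J$ is $\E[\nabla_1W\mid T_1=t]=0$, where $\nabla_1$ differentiates in $(u_1,d_1)$. Its left side is a $C^1$ map of $(|\mu|,g)$ near $(0,g^0)$, on spaces of continuous functions. Its derivative in $g$ at that point is $h\mapsto W_{11}h+(\nu-1)W_{12}\int h$, with constant Hessian blocks $W_{11},W_{12}$. Testing (\ref{G0}) with mean-zero and constant perturbations shows that $W_{11}$ and $W_{11}+(\nu-1)W_{12}$ are positive definite. The derivative is therefore invertible. The implicit function theorem gives a continuous critical point $g^*$, which tends uniformly to $g^0$ as $\eta\to0$.

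For a bounded increment $h$, the first-order Taylor remainders of $W$ at $(|\mu|,g^*)$ and at $(0,g^0)$ differ by $o(1)|h|^2$ as $\eta\to0$. This follows from continuity of the Hessian for small $h$, and from uniform continuity otherwise. Thus
\[
J(g^*+h)-J(g^*)\ge J_0(g^0+h)-J_0(g^0)-o(1)\|h\|_2^2 .
\]
For small $\eta$, we have $|d_*-d_0|\le d_0/2$. If $g^*+h$ is $A_+$-valued, the second coordinate of $g^0+h$ is then at least $-d_0/2$. So (\ref{G0}) gives (\ref{G}).

\paragraph{Proof of (\ref{G}) in case (ii).}
Put $x=|\mu|$, $\phi(y)=\E(\epsilon-y)_+$, and $\Delta=|d|\sum_\pm\phi(d^\top(x\pm u)/|d|)$. Then $W=|u|^2+|d-x|^2-|x|^2-2\Delta$. For $A_+$-valued $g$, it follows that
\begin{gather*}
J(g)=\text{const}+\int q_t(g(t))dt-2(1-p)\nu^{-1}\E[\Delta\mid N=\nu],\\
q_t(u,d)=u^2+\{d-x(t)\}^2-2pd\sum_\pm\phi(x(t)\pm u).
\end{gather*}
For small $p$, the Hessian of $q_t$ has eigenvalues at least one. Its minimizer $g^0(t)=(0,x(t)+2p\phi(x(t)))$ is interior to $A_+$.

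Choose a small $\rho>0$ depending only on $\mu$ and $B$. Take any two functions within $L_2$ distance $\rho$ of $(0,x)$. Along the segment joining them, $d^\top(x\pm u)$ are quadratic polynomials. Apply Hoeffding's inequality to their coefficients. Given any one time, with probability at least $1-Ce^{-c\nu}$, both polynomials exceed $c\nu$ on the whole segment. On this event, the first two derivatives of $\Delta$ are $O(e^{-c\nu})$.

Off this event, we use cruder bounds. At functions in a small uniform ball around $g^0$, the coordinate $d$ is bounded away from zero. There, for fixed $p$, the first two derivatives of $\Delta$ are at most $C\nu^C$, and its first-order Taylor remainder is at most $C\nu^C|h|^2$.

Consequently, the right side of the first-order condition
\[
\nabla q_t(g(t))=2(1-p)\,\E[\nabla_1\Delta\mid N=\nu,T_1=t]
\]
has supremum and Lipschitz constant tending to zero on that ball as $\nu\to\infty$. The contraction principle gives a continuous solution $g^*$ tending uniformly to $g^0$. The same bounds give $J(g)-J(g^*)\ge\{1/2-o(1)\}\|g-g^*\|_2^2$ whenever $\|g-(0,x)\|_2\le\rho$.

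Finally, $J$ is uniformly within $O(p+\nu^{-1/2})$ of
\[
J_\infty(g)=\|u\|_2^2+\|d\|_2^2-2\max\{\langle d,x\rangle,|\langle d,u\rangle|\}.
\]
We have $J_\infty(g)-J_\infty(0,x)\ge\min\{\|g-(0,x)\|_2^2,\|x\|_2^2\}$ and $J(g^*)\le J(0,x)$. So $J(g)-J(g^*)$ is bounded away from zero outside the $\rho$-ball, for small $p$ and large $\nu$. This proves (\ref{G}).

\paragraph{Proof of (b).}
Fix $n$, and let $\mathcal A_\theta$ be the event in (b). Centers belonging to different values of $\theta$ have opposite signs on some interval. There they differ by at least $d_0$, since $d_*\ge d_0/2$. Hence the events $\mathcal A_\theta$ are disjoint, and only countably many have positive probability under the model $X=0$. For every $\theta$, the law of the data and the randomization is absolutely continuous with respect to that model. A union of the exceptional sets over $n$ completes the proof. \qed

\section*{References}
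\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica}, 83, 1147--1184.

Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. \emph{Biometrika}, 65, 273--281.

Cattaneo, M. D., Feng, Y., and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162, 47--70.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45, 2309--2352.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA}, 110, 14557--14562.

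Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 503--522.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18, 131--148.

Guan, X. (2026). Statistical properties of $k$-means clustering for data missing completely at random. arXiv:2607.01945.

James, G. M. and Sugar, C. A. (2003). Clustering for sparsely sampled functional data. \emph{J. Amer. Statist. Assoc.}, 98, 397--408.

Peng, J. and M\"uller, H.-G. (2008). Distance-based clustering of sparsely observed stochastic processes, with applications to online auctions. \emph{Ann. Appl. Stat.}, 2, 1056--1077.

Pollard, D. (1981). Strong consistency of $k$-means clustering. \emph{Ann. Statist.}, 9, 135--140.

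Pollard, D. (1982). A central limit theorem for $k$-means clustering. \emph{Ann. Probab.}, 10, 919--926.

Talagrand, M. (1996). New concentration inequalities in product spaces. \emph{Invent. Math.}, 126, 505--563.

Terada, Y. and Guan, X. (2024). Some notes on the $k$-means clustering for missing data. arXiv:2410.00546.

Thorpe, M. and Johansen, A. M. (2016). Convergence and rates for fixed-interval multiple-track smoothing using $k$-means type optimization. \emph{Electron. J. Stat.}, 10. arXiv:1506.02676.

Thorpe, M., Theil, F., Johansen, A. M., and Cade, N. (2015). Convergence of the $k$-means minimization problem using $\Gamma$-convergence. arXiv:1501.01320.

Yamamoto, M. and Terada, Y. (2024). $K$-means clustering for sparsely observed longitudinal data. arXiv:2411.08256.

\endgroup
\end{document}
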